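# Temporary oscillations of alternating minimization for mean field inference: sharp bounds and universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baqué, Hours, Fleuret and Fua proved that mean field updates with a Kullback-Leibler proximal term of weight $\lambda$ converge. They asked whether this term also prevents temporary oscillations, and whether it can accelerate the algorithm. We answer both questions in the worst case. For a fixed number $N\ge4$ of binary variables and energies of range $B$, the longest trajectory has length of exact order $1+B/(1+\lambda)$. The number of sweeps with a large natural gradient has exact order $1+\lambda+B^2/(1+\lambda)$, so the best damping reduces it from $B^2$ to $B$. We then show that the transient can be arbitrary: mean field inference simulates every asymmetric sigmoid network for nearly as long as these bounds allow, with a number of variables that does not grow with the duration. As a consequence, predicting the limit of the classical algorithm is PSPACE-hard for a constant number of variables.

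## 1 Introduction

Mean field inference replaces a posterior distribution by a product distribution, which is usually fitted one factor at a time. Every update lowers the objective. Powell (1973) showed that this alone does not stop a coordinate method from looping forever.

Baqué et al. (2015) excluded endless loops by adding a proximal term and using the Kurdyka-Łojasiewicz method (Attouch et al., 2013). Convergence without that term also follows from Xu and Yin (2013). These results describe the end of the trajectory, with constants that depend on the model in an unspecified way. They do not say how long the algorithm can loop before it settles. Baqué et al. closed with two suggestions on this point: their term might prevent temporary oscillations, and it might accelerate convergence.

Later quantitative results rely on log-concavity (Arnese and Lacker, 2024) or on conditions that make the updates contract (Bhattacharya et al., 2023; Caprio et al., 2026). Parallel updates are known to cycle (Plummer et al., 2020), and damping repairs them (Baqué et al., 2016), but undamped parallel updates are not a descent method. Sun and Ye (2021) showed that cyclic updates can be slow on convex quadratics, through an effect that grows with the dimension.

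We study sequential updates for arbitrary energies in fixed dimension, and obtain two results.

The first is the exact order of the worst-case transient (Theorem 7). Oscillations stay bounded as the energy range $B$ grows if and only if $1+\lambda$ is at least of order $B$. The choice $\lambda=B$ also improves the worst-case number of sweeps by a factor of order $B$. The upper bound adapts the method of Kurdyka (1998) and D'Acunto and Kurdyka (2021) for gradient curves; see Josz (2023) for gradient descent. That method bounds the length of the gradient curves of our objective in terms of $N$ alone. Our lower bound shows that alternating minimization has no such bound, even on a ferromagnetic square.

The second is that the decrease of the objective places no restriction on the transient dynamics of a subset of the variables (Theorem 12). For the classical algorithm, long loops occur from nearly all starting points (Corollary 13), and the limit is PSPACE-hard to predict on models of constant size (Corollary 14). The idea of driving a symmetric network with a clock comes from Orponen (1996) and Šíma and Orponen (2003), whose clocks are counters that grow with the simulated time. Šíma et al. (2000) use an external oscillator. The new ingredient here is an internal clock of fixed size. Earlier hardness results for local search (Papadimitriou et al., 1990) and for critical points of bilinear polynomials (Anagnostides et al., 2026) also need a growing number of variables.

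**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_1$ | Euclidean and $\ell^1$ norms |
| $m\in(-1,1)^N$ | means of a product distribution on $\{-1,1\}^N$ |
| $u_i=\operatorname{artanh}m_i$ | natural parameter of spin $i$ |
| range of $\Psi$ | $\max\Psi-\min\Psi$ |
| $\theta$ | $\lambda/(1+\lambda)$ |
| $C_N$ | a constant depending only on $N$, which may change between lines |

## 2 Variational inference problem

We code binary variables as spins $\sigma\in\{-1,1\}^N$. The posterior is
$$P(\sigma)\propto\exp\big(-\Psi(\sigma)+\langle h,\sigma\rangle\big),$$
where $h$ gives the product prior and the energy $\Psi$ has range at most $B$. Up to an additive constant, the divergence $KL(Q\|P)$ of the product distribution with means $m$ is
$$G(m)=\Omega(m)-\langle h,m\rangle+\sum_iI(m_i),\qquad I(s)=\int_0^s\operatorname{artanh}.$$
Here $\Omega(m)=E_Q(\Psi)$ is the multi-affine extension of $\Psi$. Its derivatives are averages of finite differences of $\Psi$, so
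$$|\partial_i\Omega|\le B/2,\qquad|\partial_i\partial_j\Omega|\le B/2.\tag{1}$$
We call $h_i-\partial_i\Omega(m)$ the *field* on spin $i$. It does not depend on $m_i$.

We measure stationarity by the norm of the natural gradient, that is, the gradient for the Fisher metric:
$$S(m)^2=\sum_i(1-m_i^2)\,\partial_iG(m)^2.$$

## 3 Proximal alternate minimisation algorithm

**Regularisation.** The divergence between spins with means $a$ and $b$ is $l(a,b)=I(a)-I(b)-I'(b)(a-b)$.

**Procedure.** The algorithm of Baqué et al. (2015) starts from the prior, $u^0=h$. A sweep visits $i=1,\dots,N$ and replaces $m_i$ by the minimizer of $G+\lambda\,l(\cdot,m_i)$ in that coordinate. In closed form,
$$u_i\leftarrow\theta u_i+(1-\theta)\big(h_i-\partial_i\Omega(m)\big).\tag{2}$$
The *classical algorithm* is the case $\lambda=0$. We write $m^t$ for the state after $t$ sweeps, and set $D_t=G(m^t)-G(m^{t+1})$ and $S_t=S(m^t)$.

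**Definition 1.** The length and the duration of a run are
$$\mathcal L=\sum_{t\ge0}\|m^{t+1}-m^t\|,\qquad\mathcal T_\epsilon=\#\{t\ge0:S_t\ge\epsilon\}.$$

A mean can cross an interval of width $a$ at most $\mathcal L/a$ times, so $\mathcal L$ controls oscillations of every amplitude.

**Remark 2.** Any starting point $u^0$ can be made the prior. Replace $h$ by $u^0$ and $\Psi$ by $\Psi+\langle u^0-h,\sigma\rangle$. This leaves $G$ and the updates unchanged, and adds at most $2\|u^0-h\|_1$ to the range.

## 4 Oscillations of the algorithm

### 4.1 A general length estimate

The real field with the exponential is o-minimal (Wilkie, 1996). We use two standard consequences (van den Dries, 1998, Chapters 3, 6 and 7).

- A definable family of nonempty sets has a definable selection.
- For a definable family of functions of one real variable, there is an integer $k$ with the following property. After removing at most $k$ points, the domain of each function is a union of open intervals on which the function is $C^1$ and monotone, possibly constant.

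**Lemma 3.** There is a constant $C_N$ such that, for all $\Psi$ and $h$ and every sequence in $(-1,1)^N$ along which $G$ does not increase, there is a set $E$ of at most $C_N$ indices with
$$\sum_{t\notin E,\ D_t>0}\frac{D_t}{\max(S_t,S_{t+1})}\le C_N.$$

*Proof.* Both $G$ and $S$ are definable jointly in $m$, $h$ and the $2^N$ values of $\Psi$. On the interval $J$ of values of $G$, set
$$\chi(r)=\inf\{S(m):G(m)=r\}.$$
For $\zeta>0$, select $\gamma(r)$ with $G(\gamma(r))=r$ and $S(\gamma(r))<\chi(r)+\zeta$, definably in all the parameters. Up to finitely many points, $J$ is a union of at most $k$ intervals on which every $\gamma_i$ is $C^1$ and monotone, where $k$ depends only on $N$. On these intervals,
$$1=\langle\nabla G(\gamma),\gamma'\rangle\le(\chi+\zeta)\sum_i|(\arcsin\gamma_i)'|.$$
Divide by $\chi+\zeta$, integrate, and let $\zeta\to0$. This gives $\int_Jdr/\chi(r)\le kN\pi$.

Likewise, $\chi$ is monotone between a number of cut points that is bounded in terms of $N$. We count the endpoints of $J$ among them. Let $E$ consist of the indices $t$ with $D_t>0$ for which $J_t=[G(m^{t+1}),G(m^t)]$ contains a cut point. Each cut point accounts for at most two indices.

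For any other $t$ with $D_t>0$, monotonicity gives $\chi\le\max(S_t,S_{t+1})$ on $J_t$. The corresponding term of the sum is therefore at most $\int_{J_t}dr/\chi$. The intervals $J_t$ have disjoint interiors, which proves the lemma. ∎

### 4.2 Properties

In Lemmas 4 and 5 the algorithm starts from the prior, and $\Delta$ denotes the change from sweep $t$ to sweep $t+1$.

**Sufficient decrease**

**Lemma 4.** We have $\sum_tD_t\le B$ and
$$D_t\ge\tfrac12\|\Delta m\|^2+\lambda\sum_i\Delta u_i\,\Delta m_i\ge(\tfrac12+\lambda)\|\Delta m\|^2.$$

*Proof.* When spin $i$ is updated, its field equals $u_i^{t+1}+\lambda\Delta u_i$ by (2). The update therefore lowers $G$ by exactly
$$l(m_i^t,m_i^{t+1})+\lambda\,\Delta u_i\,\Delta m_i.\tag{3}$$
The displayed inequalities follow from $I''\ge1$. The prior minimizes $G-\Omega$, and $\Omega$ has range at most $B$, so $G(m^0)-\inf G\le B$. ∎

**Gradient bound**

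**Lemma 5.** Let $\Lambda=(1+\lambda+B)/\sqrt{1+\lambda}$. Then $S_{t+1}\le2N\Lambda\sqrt{D_t}$.

*Proof.* By (2),
$$\nabla G(m^{t+1})=-\lambda\Delta u+e,\qquad\|e\|\le NB\|\Delta m\|/2.\tag{4}$$
Indeed, $e_i$ is the change of $\partial_i\Omega$ between the update of spin $i$ and the end of the sweep, and (1) bounds it by $B\|\Delta m\|_1/2$. Lemma 4 then gives $\|e\|\le N\Lambda\sqrt{D_t}$.

By induction $|u_i^t-h_i|\le B/2$, so $w=|\Delta u_i|$ is at most $B/(1+\lambda)$. Since $\log\tanh'$ is 2-Lipschitz,
$$|\Delta m_i|\ge\big(1-(m_i^{t+1})^2\big)\int_0^we^{-2s}ds\ge\big(1-(m_i^{t+1})^2\big)\frac w{1+2w}.$$
Hence
$$\sum_i\big(1-(m_i^{t+1})^2\big)(\lambda\Delta u_i)^2\le\lambda^2\Big(1+\frac{2B}{1+\lambda}\Big)\sum_i\Delta u_i\Delta m_i\le(\lambda+2B)D_t\le\Lambda^2D_t.$$
The triangle inequality concludes the proof. ∎

**A long spiral**

**Proposition 6.** There are absolute constants $\kappa_0,c>0$ with the following property. Take $h=0$ and
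$$\Psi=-\beta(\sigma_1\sigma_2+\sigma_2\sigma_3+\sigma_3\sigma_4+\sigma_4\sigma_1),\qquad0<\kappa:=\frac{1+\lambda}\beta\le\kappa_0.$$
Let $T=\lfloor\beta^2/(2000(1+\lambda))\rfloor$. From some $m^0\in[-\frac12,\frac12]^4$, we have $S_t\ge\frac14$ for all $t\le T$, and $m_1^t$ crosses $[-\frac17,\frac17]$ at least $c/\kappa$ times.

*Proof.* List the means in the order in which they are computed: $\mu_{4t+i}=m_i^t$, and $v_k=\operatorname{artanh}\mu_k$. Update (2) reads
$$v_k+\lambda(v_k-v_{k-4})=\beta(\mu_{k-1}+\mu_{k-3}),\qquad k\ge5.\tag{5}$$
We construct a solution whose right-hand sides stay bounded. Throughout, $\kappa_0$ is small enough and the constants in $O(\cdot)$ are absolute.

*Construction.* Let $K=4T+8$. Given $e_5,\dots,e_K\in[-1,1]$, put $e_4=e_{K+1}=0$ and define
$$\mu_1=\tfrac14,\qquad\mu_2=0,\qquad\mu_{k-1}=-\mu_{k-3}+e_k/\beta\quad(4\le k\le K+1).$$
Then, for $5\le k\le K$,
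$$\mu_k-\mu_{k-4}=(e_{k+1}-e_{k-1})/\beta,\qquad|\mu_k-\mu_{k-4}|\le2/\beta.\tag{6}$$
Let $\hat v_k$ be the artanh of the projection of $\mu_k$ on $[-\frac12,\frac12]$, and set $e'_k=\hat v_k+\lambda(\hat v_k-\hat v_{k-4})$ for $5\le k\le K$. We have
$$|e'_k|\le\operatorname{artanh}\tfrac12+\frac{8\lambda}{3\beta}\le1.$$
By Brouwer's theorem, the continuous map $e\mapsto e'$ has a fixed point. We choose one.

*The projection is inactive.* Suppose that $\mu_1,\dots,\mu_k\in[-\frac12,\frac12]$, which is true for $k=4$. Then (5) holds up to $k$, so these values form a run of the algorithm. Its current objective is
$$G_k=-e_ke_{k+1}/\beta+\sum_{j=k-3}^kI(\mu_j).\tag{7}$$
On $[-\frac12,\frac12]$ we have $1\le I''\le\frac43$. This gives $\frac1{16}\le G_4\le\frac1{12}+\beta^{-2}$, and
$$\tfrac12\mu_{k-3}^2\le G_k+1/\beta\le G_4+1/\beta\le\tfrac1{10}.$$
If $k<K$, (6) gives $|\mu_{k+1}|\le0.45+2/\beta\le\frac12$. By induction the whole sequence is a run.

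*The amplitude persists.* By (3) and (6), each update lowers $G$ by at most $6(1+\lambda)/\beta^2$. So $G(m^t)\ge\frac1{16}-\frac{24}{2000}\ge\frac1{20}$ for $t\le T$. Since $m_3^t+m_1^t$ and $m_4^t+m_2^t$ are $O(1/\beta)$, (7) shows that $Y_t=(m_1^t,m_2^t)$ satisfies
$$\|Y_t\|^2\ge\tfrac3{80}-O(\kappa)\ge\tfrac1{36}.$$

*Gradient and rotation.* We have $e_k=v_k+O(\kappa)$ for $4\le k\le K$, and $v_{k+2}=-v_k+O(\kappa)$ for $k\le K-2$. For $t\le T$ it follows that
$$\partial_2G(m^t)=u_2^t-e_{4t+4}=2u_2^t+O(\kappa),\qquad\partial_3G(m^t)=u_3^t-e_{4t+5}=-2u_1^t+O(\kappa).$$
Thus $S_t^2\ge3\|Y_t\|^2-O(\kappa)\ge\frac1{16}$. In the same way, (6) gives
$$Y_{t+1}-Y_t=\frac2\beta\big[(u_2^t,-u_1^t)+O(\kappa)\big].$$
Consequently $\det(Y_t,Y_{t+1})\le-\frac2\beta(\|Y_t\|^2-O(\kappa))\le-\frac1{20\beta}$. At each of the first $T$ sweeps, $Y_t$ therefore turns clockwise by an angle between $1/(20\beta)$ and $O(1/\beta)$, at distance at least $\frac16$ from the origin. It completes at least $c/\kappa$ turns, and $m_1^t$ crosses $[-\frac17,\frac17]$ in each of them. ∎

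### 4.3 Sharp bounds

**Theorem 7 (Worst-case transient).** Let $B\ge1$, $\lambda\ge0$ and $0<\epsilon\le\frac14$. For every prior and every energy of range at most $B$,
$$\mathcal L\le C_N\Big(1+\frac B{1+\lambda}\Big),\qquad\mathcal T_\epsilon\le\frac{C_N}\epsilon\Big(1+\lambda+\frac{B^2}{1+\lambda}\Big).$$
Conversely, if $N\ge4$, there are a prior and a pairwise energy of range at most $B$ for which
$$\mathcal L\ge c\Big(1+\frac B{1+\lambda}\Big),\qquad\mathcal T_\epsilon\ge c\Big(1+\lambda+\frac{B^2}{1+\lambda}\Big),$$
where $c>0$ is an absolute constant.

*Proof. Upper bounds.* Put $d_t=\sqrt{D_t}$, so that $d_t\le\sqrt B\le\Lambda$. Lemmas 3 and 5 give
$$\sum_{t\ge1,\ t\notin E,\ d_t>0}\frac{d_t^2}{d_{t-1}+d_t}\le C_N\Lambda.$$
For the indices in this sum, use
$$d_t\le\frac{d_t^2}{d_{t-1}+d_t}+\frac{d_{t-1}+d_t}4.$$
For $t=0$ and $t\in E$, use $d_t\le\Lambda$. For every $T$ we obtain $\sum_{t\le T}d_t\le C_N\Lambda+\frac12\sum_{t\le T}d_t$, and hence $\sum_td_t\le C_N\Lambda$.

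Lemma 4 now gives $\mathcal L\le C_N\Lambda/\sqrt{1+\lambda}$. Lemma 5 gives $\sum_{t\ge1}S_t\le C_N\Lambda^2$, so $\mathcal T_\epsilon\le1+C_N\Lambda^2/\epsilon$. These imply the stated bounds.

*Lower bounds.* Unused spins are given zero field. If $B\ge9(1+\lambda)/\kappa_0$, apply Proposition 6 with $\beta=B/9$. After Remark 2 the range is at most $8\beta+2\|u^0\|_1\le B$, and both bounds follow.

Otherwise it suffices to obtain $\mathcal L\ge c$ and $\mathcal T_\epsilon\ge c(1+\lambda)$. Take $h=0$ and $\Psi=-\sigma_1/2$. Then $u_1^t=(1-\theta^t)/2$ and $\mathcal L=\tanh\frac12$. For $0\le t\le(1+\lambda)/3$ we have $\theta^t\ge\frac23$, and so $S_t\ge\theta^t/(2\cosh\frac12)\ge\frac14$. ∎

**Corollary 8.** Fix $N\ge4$ and $0<\epsilon<\frac14$, and let $B\to\infty$.

(i) The worst-case length stays bounded if and only if $B=O(1+\lambda)$.

(ii) The worst-case duration has order $B^2$ for $\lambda=0$ and order $B$ for $\lambda=B$. No choice of $\lambda$ as a function of $B$ gives a smaller order.

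(iii) With the stopping rule $\|\nabla G\|\le\epsilon$, the classical algorithm takes $\Theta(B^2)$ sweeps in the worst case.

*Proof.* Parts (i) and (ii) are read from the theorem. For $\lambda=0$, (4) gives $\sum_{t\ge1}\|\nabla G(m^t)\|\le NB\mathcal L/2\le C_NB^2$. The lower bound in (iii) follows from Proposition 6, because $\|\nabla G\|\ge S$. ∎

The starting point in Proposition 6 is carefully chosen. The next section gives a second mechanism, which is robust and almost as long-lived.

## 5 Universality of the transient

In this section $h=0$ and the algorithm may start anywhere (see Remark 2). A spin and its mean are denoted by the same letter.

**Definition 9.** A *network* on $n\ge2$ variables is a family of multi-affine functions $F_j:[-1,1]^n\to[-M,M]$, $1\le j\le n$, where $F_j(z)$ does not depend on $z_j$. Its dynamics is (2) with $F_j$ as the field on $z_j$.

The functions $F_j$ need not derive from a common objective. Every recurrent tanh network without self-connections is an example, whether or not its weights are symmetric.

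### 5.1 Properties

**A clock of fixed size**

Fix a network, an odd integer $d$ and an integer $T\ge1+\lambda$. Set
$$K=nT,\qquad L=(1+\lambda)K,\qquad\varepsilon=\frac1{100K\lceil L^{2/(d+1)}\rceil},\qquad\tau=\frac\varepsilon{1000L}.$$
For $0<\delta\le\tau/(10d)$, set
$$M'=M+d(d+1),\qquad R=2\lceil M'+\log(1/\delta)\rceil,\qquad A=\frac{4R(1+2\lambda)}\varepsilon,\qquad\nu=(1+n\lambda)\varepsilon\le1.$$

The model has $n$ groups of spins, visited in order. Group $j$ consists of $y_j=(y_{j,1},\dots,y_{j,d})$, then $z_j$, then $x_j$. With the conventions $y_0=y_n$ and $x_0=-x_n$, define
$$\Phi(s_1,\dots,s_d)=\sum_{i\le d,\ i\text{ odd}}\frac{s_1\cdots s_i}i,\qquad\Pi_j=\frac{1-x_{j-1}x_j}2,$$
$$W_j=A\,\Phi(y_{j-1})-\big(\Phi(y_{j-1})-\nu\big)\sum_iy_{j,i}-z_jF_j(z),\qquad\Psi=\sum_{j=1}^n\Pi_jW_j.\tag{8}$$
This expression is multi-affine, so it also gives $\Omega$. On the cube, $|W_j-A\Phi(y_{j-1})|\le M'$. Hence $W_j$ is bounded by $2dA$, and so are its partial derivatives.

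The mechanism is as follows. The gate $\Pi_j$ is open only while group $j$ is visited. The spins $y_j$ then copy $y_{j-1}$ with a small decrement. They do not feel their large coefficient $A$, because it lies behind the next gate. The decrement makes $W_{j+1}$ lower than $W_j$, so $x_j$ flips and opens that gate.

**Proposition 10.** Start the natural parameters of $x_j$ and $y_{j,i}$ within $\delta$ of $2R$ and $(n-j)\varepsilon$ respectively. Allow the fields on these spins to be perturbed by at most $\delta$ at every update. Then, whatever values $z$ takes, the following hold in each sweep $t=1,\dots,T$.

(i) After its update, $(-1)^tx_j\ge1-\delta$.

(ii) When $z_j$ is updated, the field that (8) exerts on it is within $\delta$ of $F_j(z)$.

*Proof.* Call the visit of group $j$ in sweep $t$ stage $k=(t-1)n+j$. The initial values correspond to $t=0$. Let $v_k$ and $(-1)^tw_k$ be the natural parameters given to $y_{j,1}$ and $x_j$ at stage $k$, and let $\Phi_k$ be the resulting value of $\Phi(y_j)$. We prove three statements by induction on $k\le K$:

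- (a) the natural parameters of $y_{j,1},\dots,y_{j,d}$ differ by at most $4\delta$;
- (b) $|v_k+k\varepsilon|\le(k+n)\tau$;
- (c) $|w_k-2R|\le R$.

They hold for $1-n\le k\le0$.

We first record a consequence of (a) and (b). For $|s|\le\frac12$, the Taylor series of artanh gives $|\Phi(s,\dots,s)-\operatorname{artanh}s|\le|s|^{d+2}/2$. By (b) we have $|v_k|\le2K\varepsilon$, and by the choice of $\varepsilon$ we have $(2K\varepsilon)^{d+1}\le1/(2500L^2)$. Moreover $\Phi$ is $d$-Lipschitz on the cube for the maximum norm. Therefore
$$|\Phi_k-v_k|\le\frac{K\varepsilon}{2500L^2}+4d\delta\le0.8\,\tau.\tag{9}$$

*Gates.* Assume (a) to (c) before stage $k\ge1$. By (c), each $x_i$ is within $\xi=2e^{-2R}$ of $(-1)^t$ if $i<j$, and of $(-1)^{t-1}$ if $i\ge j$. So $\Pi_j\ge1-\xi$, and $\Pi_i\le\xi$ for $i\ne j$. Our parameters satisfy $32nd(1+\lambda)/\varepsilon\le1/\delta$, whence
$$2ndA\xi\le Re^{-2R}/\delta\le e^{-R}/\delta\le\delta.$$
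The fields that (8) exerts on $y_j$ and $z_j$ are thus within $\delta$ of those exerted by $W_j$ alone. This proves (ii).

*The spins $y_j$.* Including the perturbation, each receives a field within $2\delta$ of $\Phi_{k-1}-\nu$. Since (2) is a convex combination, (a) is preserved. By (9), this field is within $\tau$ of $v_{k-1}-\nu$. The sequence $-k\varepsilon$ solves
$$v_k=\theta v_{k-n}+(1-\theta)(v_{k-1}-\nu)$$
exactly. So the error at stage $k$ exceeds the largest earlier error by at most $\tau$, which gives (b).

*The spin $x_j$.* Put $x_{n+1}=-x_1$ and $W_{n+1}=W_1$. The field on $x_j$ is $(x_{j-1}W_j+x_{j+1}W_{j+1})/2$. Here $x_{j-1}$ and $-x_{j+1}$ are within $\xi$ of $(-1)^t$. Let $b$ be the perturbed field multiplied by $(-1)^t$. Then
$$\big|b-\tfrac A2(\Phi_{k-1}-\Phi_k)\big|\le M'+2\delta\le R/2.$$
By (b) and (9), $|\Phi_{k-1}-\Phi_k-\varepsilon|\le6K\tau$. Since $3AK\tau\le R/2$, we obtain $|b-2R(1+2\lambda)|\le R$.

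Finally, (2) gives $w_k=-\theta w_{k-n}+(1-\theta)b$, and $-\theta+(1-\theta)(1+2\lambda)=1$. Hence $|w_k-2R|\le\theta R+(1-\theta)R=R$. This proves (c), and (i) follows because $\xi\le\delta$. ∎

**Forgetting the starting point**

**Lemma 11.** Let $\lambda=0$. Fix an energy $\Psi$, a vector $u^*$, and numbers $\delta\in(0,1)$ and $\eta\in(0,\frac12]$. Take $H\ge1+\max|\Psi|+\|u^*\|_1$ and $D\ge\frac2\eta(H+\log(H/\delta))$. Add a spin $f$, visited first, and a spin $g$, visited last, and set
$$\Psi'=-Dg-\frac{1-f}2\langle u^*,\sigma\rangle+\frac{1+f}2\big(\Psi(\sigma)+D(1-\eta-g)\big).$$
From any start with $g\le1-2\eta$, the first sweep brings each natural parameter $u_i$ within $\delta$ of $u_i^*$. In all later sweeps, the fields on $\sigma$ are within $\delta$ of those of $\Psi$.

*Proof.* The field on $g$ is always at least $D$. So $g\ge1-2e^{-2D}\ge1-\eta/2$ after each sweep.

The field on $f$ is within $H/2$ of $-D(1-\eta-g)/2$. It is therefore at most $-\frac12\log(H/\delta)$ in the first sweep, and at least $\frac12\log(H/\delta)$ afterwards.

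The field on $\sigma_i$ is $\frac{1-f}2u_i^*-\frac{1+f}2\partial_i\Omega$. In both cases the unwanted weight is at most $\delta/H$, and $|u_i^*+\partial_i\Omega|\le H$. ∎

### 5.2 Simulation

**Theorem 12 (Universality).** Take any network on $n$ variables, any odd $d$, any $\lambda\ge0$, any integer $T\ge1+\lambda$ and any $\delta\in(0,1)$. There is an energy on $(d+2)n$ spins, of range at most
$$C_{n,d}\,\big((1+\lambda)T\big)^{1+2/(d+1)}\big(M+\log(2T/\delta)\big),$$
and an initialisation of the spins other than $z$, with the following property. From every initial $z$ and for $T$ sweeps, the algorithm updates $z$ according to the network, with an error of at most $\delta$ in each field. Meanwhile $n$ other means alternate between values within $\delta$ of $-1$ and of $+1$.

*Proof.* Apply Proposition 10 with $\min(\delta,\tau/(10d))$ in place of $\delta$. The range of (8) is at most $4ndA$. Since $1+\lambda\le T$, the number $1/\tau$ is bounded by a polynomial in $nT$. Hence $R\le C_{n,d}(M+\log(2T/\delta))$, and the bound follows. ∎

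By Lemma 4, $T$ such alternations from the prior require a range of order $(1+\lambda)T$. The exponent is therefore optimal in the limit of large $d$. Taking $\delta$ exponentially small in $T$ makes $z$ follow the exact orbit, even a chaotic one, and the range remains polynomial in $T$.

**Corollary 13 (Loops from typical starts).** For every $\alpha\in(0,1)$ there is an $N$ with the following property. For every $\eta\in(0,\frac12]$ and all large $B$, some energy on $N$ spins of range at most $B$ makes a marginal probability of the classical algorithm alternate between values below $0.01$ and above $0.99$ for at least $B^\alpha$ consecutive sweeps. This happens from all starting points in $(-1,1)^N$ outside a set of relative volume $\eta$.

*Proof.* Take $n=2$, $F=0$, $T=\lceil B^\alpha\rceil$, $\delta=\tau/(10d)$, and $d$ such that $\alpha(1+\frac2{d+1})<1$. Apply Lemma 11 to (8), with the starting point of Proposition 10 as $u^*$. That proposition tolerates the resulting errors. The range is $O(\eta^{-1}T^{1+2/(d+1)}\log T)$, which is $o(B)$. ∎

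**Corollary 14 (The limit is hard to predict).** There is a constant $N$ for which the following problem is PSPACE-hard. The input is a table of $2^N$ rational energies, written in binary, and the classical algorithm is run from the uniform prior. Decide whether the limit of a designated marginal probability is at least $0.99$ or at most $0.01$.

The limit exists by Theorem 7.

*Proof.* Fix a PSPACE-complete language. By splitting a Turing tape at the head, we can decide it with a finite control and two stacks over $\{-1,1\}$. At each step the machine reads both top symbols, changes state, and pushes, pops or keeps each stack. We may assume that the stacks are never empty and have height at most $\ell$, polynomial in the input length. We may also assume that within $T-2=2^{O(\ell)}$ steps the machine becomes idle in an accepting or a rejecting state. Code the states by $c\in\{-1,1\}^k$, with $c_1=1$ exactly on acceptance and $c_2=1$ exactly on rejection.

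*A network for the machine.* Following Siegelmann and Sontag (1995), code a stack $s_1s_2\dots$, top first, by the number $V=\sum_is_i3^{-i}$. Then $\frac16\le|V|\le\frac12$, and the sign of $V$ is the top symbol. Given the top symbols $b=(b_1,b_2)$, one step has the form
$$c\mapsto\operatorname{next}(b,c),\qquad V_i\mapsto\alpha_i(b,c)V_i+\beta_i(b,c).$$
Here $|\beta_i|\le1$, and $\alpha_i$ is $\frac13$ for a push, $3$ for a pop and $1$ otherwise. Extend these functions of $(b,c)$ multi-affinely. For a small $\gamma>0$, consider the network whose variables, in order of update, have the following fields.

| Variable | $b_i$ | $a_i'$ | $c_j'$ | $a_i$ | $c_j$ |
|---|---|---|---|---|---|
| Field | $a_i/\gamma^2$ | $\alpha_ia_i+\gamma\beta_i$ | $\operatorname{next}_j/\gamma$ | $a_i'$ | $c_j'/\gamma$ |

Start the natural parameters of $a_i$ and $c_j$ at $\gamma V_i^0$ and $c_j^0/\gamma$, and the others at $0$. Allow errors of $2\gamma^3$ in these values and in all fields, and a further error of $20$ in the fields on $c_1$ and $c_2$. The constants below depend only on the machine.

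Suppose that, after $t$ sweeps, $c$ is within $\gamma^3$ of the true state and $E_i^t=|a_i/\gamma-V_i^t|\le\frac1{12}$. In the next sweep the fields on $b$, $c'$ and $c$ have the correct signs and magnitude at least $1/(12\gamma)-21$. For small $\gamma$, these spins are then within $\gamma^3$ of their correct values. The fields on $a'$ and $a$ are $O(\gamma)$, and $\tanh s=s+O(s^3)$. Therefore
$$E_i^{t+1}\le\alpha_i^tE_i^t+C\gamma^2,$$
where $\alpha_i^t$ is the true multiplier at that step.

A product of consecutive multipliers equals $3$ raised to a difference of stack heights, so it is at most $3^\ell$. Since $E_i^0\le C\gamma^2$, we get $E_i^t\le C(t+1)3^\ell\gamma^2$. A suitable $\gamma=2^{-O(\ell)}$ keeps this below $\frac1{12}$ up to time $T$, which closes the induction.

Embed the network in (8), with $d=1$ and $\delta=\min(\gamma^3,\tau/10)$.

*Keeping the answer.* The answer must survive after the clock stops. Add four spins $p,p',r,r'$, visited after the others and started at natural parameter $-10$. Writing $\bar s=(1+s)/2$, add to the energy
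$$20\big(\bar p+\bar p'+\bar r+\bar r'-2\bar c_1\bar p-2\bar c_2\bar r-4\bar p\bar p'-4\bar r\bar r'+2\bar p\bar r\big).$$
This exerts no field on the clock, and a field of at most $20$ on $c_1$ and $c_2$. The fields on $p$ and $p'$ are
$$10(-1+2\bar c_1+4\bar p'-2\bar r)\qquad\text{and}\qquad10(-1+4\bar p),$$
and those on $r$ and $r'$ are symmetric.

Call a spin *on* if $\bar s\ge0.99$ and *off* if $\bar s\le0.01$. A field of magnitude $3$ enforces one of these states. All four spins stay off until the machine halts. On acceptance, $p$ and then $p'$ turn on. Their fields then exceed $9$ forever, whatever the other spins do. On rejection, the same holds for $r$ and $r'$, and the fields on $p$ and $p'$ stay below $-9$ forever.

Finally, apply Lemma 11 with $\eta=\frac12$, so that the run may start at $m=0$. All the estimates above tolerate its errors. The number of spins does not depend on the input. The energies are rational and can be computed in polynomial time. The limit of $\bar p$ gives the answer of the machine. ∎

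## 6 Conclusion

In the worst case, both suggestions of Baqué et al. (2015) are correct, provided that the proximal weight grows with the energy. A weight $\lambda$ divides the maximal number of oscillations by a factor of order $1+\lambda$, until only boundedly many remain. A weight of order $B$ reduces the duration from $B^2$ to $B$. A small or fixed weight changes neither order, and the algorithm can then still imitate any asymmetric network before it converges.

Two limitations remain. The acceleration is proved for the natural gradient, which discounts errors on nearly deterministic marginals, and we do not claim it for the Euclidean gradient. The constant $C_N$ comes from o-minimality, and we have not estimated its growth.
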